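\documentclass{amsart}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Signs Along the Paved Way]{Signs Along the Paved Way: A Short Convergence Proof for Block Kaczmarz and Block Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Haddock, Jarman, and Yap bounded the mean squared error of the block randomized Kaczmarz method on inconsistent, rank-deficient systems with overlapping blocks, and deduced rates for block gossip. We give a simpler proof of their theorem, with the same hypotheses and constants. Earlier proofs solve for the new error, split it by two Pythagorean identities, and bound the block pseudoinverse from above and below. We use one coordinatewise inequality instead, in which either the two sides are equal or zero lies between them. The argument needs no formula for the new error, so it also covers noisy and rounded updates. We correct two of the stated gossip rates as well.
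\end{abstract}

\maketitle

\section{Introduction}

Suppose that each node of a network holds a number, and that the nodes wish to compute the mean by talking only to their neighbors. A \emph{block gossip} protocol solves this \emph{average consensus} problem by repeatedly activating a random set of edges and averaging over each group of nodes that those edges connect. Loizou and Richt\'arik~\cite{LRgossip} identified such protocols as instances of the block randomized Kaczmarz method for linear systems.

The standard guarantee for that method, due to Needell and Tropp~\cite{NT}, asks for full column rank and disjoint blocks. Consensus systems are never of full column rank, and their natural blocks often overlap. Haddock, Jarman, and Yap~\cite[Theorem 1.4]{HJY} removed both restrictions, and allowed dependent rows within a block, by extending the proof in~\cite{NT}.

In this paper we reduce their theorem to a comparison of signs. Diagonalize the Gram matrix of the sampled block. By hypothesis each eigenvalue $\lambda$ is zero or lies in an interval $[\alpha,\beta]$. If $y$ and $z$ are the corresponding coordinates of the error before and after the step, then
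\[
(1-\lambda/\alpha)\,z^2\le(1-\lambda/\beta)\,y^2 .
\]
Indeed, when $\lambda=0$ the coordinate does not move. Otherwise the left side is nonpositive and the right side is nonnegative, whatever $y$ and $z$ may be.

\subsection{Contributions}

The first item below is the purpose of the paper, and the others are by-products.
\begin{itemize}
\item We prove \cite[Theorem 1.4]{HJY} in full by summing the inequality above over the coordinates and averaging over the blocks.
\item We recover the general gossip bound of~\cite{HJY} and two of its four specializations. We show that the other two fail as stated, and give valid constants.
\item We observe that the same proof applies to any update that moves within the row space of the block and leaves a small error on that block.
\end{itemize}

\subsection{Organization}

Sections~\ref{subsec:notation}--\ref{subsec:related} give definitions, statements, and earlier work. Section~\ref{sec:proof} contains the entire proof of the theorem and compares it with its predecessors. Section~\ref{sec:sampling} computes the constants for particular gossip protocols, and Section~\ref{sec:inconsistent} treats faulty communication.

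\subsection{Notation and Definitions}\label{subsec:notation}

All norms are Euclidean. For a real matrix $\ve{B}$, we write $\Row(\ve{B})=\Ker(\ve{B})^\perp$ for its row space and $\sigma_{\min+}(\ve{B})$ for its least nonzero singular value, so that $\norm{\ve{B}\ve{v}}\ge\sigma_{\min+}(\ve{B})\norm{\ve{v}}$ for $\ve{v}\in\Row(\ve{B})$. The Moore--Penrose pseudoinverse $\ve{B}^\dagger$ takes values in $\Row(\ve{B})$. The products $\ve{B}\ve{B}^\dagger$ and $\ve{B}^\dagger\ve{B}$ are the orthogonal projectors onto $\Img(\ve{B})$ and $\Row(\ve{B})$. A subscript $\tau$ restricts a matrix or vector to the rows indexed by $\tau$.

\begin{definition}[\cite{HJY}]
Let $0<\alpha\le\beta$. A family $T=\{\tau_1,\dots,\tau_d\}$ of sets of row indices of $\ve{A}$ is a $(d,\alpha,\beta,r,R)$ \emph{row covering} if
\begin{enumerate}
\item for each $\tau\in T$, the nonzero eigenvalues of $\ve{A}_\tau\ve{A}_\tau^\top$, equivalently of $\ve{A}_\tau^\top\ve{A}_\tau$, lie in $[\alpha,\beta]$; and
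\item the number of blocks containing a given row has minimum $r\ge1$ and maximum $R$.
\end{enumerate}
\end{definition}

For a connected simple graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ on $n\ge2$ nodes, let $\ve{Q}$ be the incidence matrix: the entry of $\ve{Q}\ve{v}$ at the edge $\{i,l\}$ is $\pm(v_i-v_l)$. The algebraic connectivity of $\mathcal{G}$ is $\alpha(\mathcal{G})=\sigma_{\min+}^2(\ve{Q})$.

\subsection{Main Results}\label{subsec:main}

Block gossip starts from node values $\ve{c}_0=\ve{c}$. To form $\ve{c}_{k+1}$ from $\ve{c}_k$, it draws an edge set $\tau\in T$ and replaces each value by the mean over its connected component in $(\mathcal{V},\tau)$. Here and below, blocks are drawn uniformly and independently of the past. The target $\ve{c}^*$ is the vector with every entry equal to the mean of $\ve{c}$.

\begin{corollary}\label{cor:gossip}
If $T$ is a $(d,\alpha,\beta,r,R)$ row covering of $\ve{Q}$, then block gossip satisfies
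\[
\E\norm{\ve{c}_k-\ve{c}^*}^2\le\left(1-\frac{r\alpha(\mathcal{G})}{\beta d}\right)^k\norm{\ve{c}-\ve{c}^*}^2 .
\]
With $M=\max_{\tau\in T}|\tau|$, one may take
\begin{enumerate}
\item $\beta=2$ for independent edge sets;
\item $\beta=2-2\cos\frac{M\pi}{M+1}<4$ for paths;
\item $\beta=N$ for cliques on at most $N$ nodes;
\item $\beta=M+1$ for arbitrary connected subgraphs.
\end{enumerate}
\end{corollary}

This is \cite[Corollary 1.3]{HJY} with the constants in (3) and (4) corrected; see Remark~\ref{rem:correction}. It is a special case of a bound for the \emph{block randomized Kaczmarz method}, which at each iteration draws $\tau\in T$ and sets
\begin{equation}\label{eq:update}
\ve{x}_{j+1}=\ve{x}_j+\ve{A}_\tau^\dagger(\ve{b}_\tau-\ve{A}_\tau\ve{x}_j).
\end{equation}
That bound is the main theorem of~\cite{HJY}.

\begin{theorem}[{\cite[Theorem 1.4]{HJY}}]\label{thm:main}
Let $\ve{A}\in\mathbb{R}^{m\times n}$ be a nonzero matrix of any rank, let $\ve{b}\in\mathbb{R}^m$, and let $T$ be a $(d,\alpha,\beta,r,R)$ row covering of $\ve{A}$. Given any $\ve{x}_0,\ve{x}_{\ve{e}}\in\mathbb{R}^n$, put
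\[
\ve{e}=\ve{A}\ve{x}_{\ve{e}}-\ve{b},\qquad
\ve{x}^*=(\ve{I}-\ve{A}^\dagger\ve{A})\ve{x}_0+\ve{A}^\dagger(\ve{b}+\ve{e}).
\]
Then for all $j\ge0$ the iterates~\eqref{eq:update} satisfy
\begin{equation}\label{eq:main}
\E\norm{\ve{x}_j-\ve{x}^*}^2\le\left(1-\frac{r\sigma_{\min+}^2(\ve{A})}{\beta d}\right)^j\norm{\ve{x}_0-\ve{x}^*}^2+\frac{\beta R}{\alpha r\sigma_{\min+}^2(\ve{A})}\norm{\ve{e}}^2 .
\end{equation}
\end{theorem}

\subsection{Related Work}\label{subsec:related}

Two lines of research meet in Theorem~\ref{thm:main}.

\textbf{Average consensus and gossip protocols.} Pairwise gossip, including its synchronous form on independent edge sets, was analyzed by Boyd et al.~\cite{Boyd}. Averaging along paths is studied in~\cite{path}, and over cliques in~\cite{clique}. The dictionary between block gossip and block Kaczmarz that we use is from~\cite{LRgossip}, and the treatment of all three protocols through row coverings is from~\cite{HJY}.

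\textbf{Block randomized Kaczmarz.} Strohmer and Vershynin~\cite{SV} proved linear convergence for the randomized single-row method. Needell~\cite{Needell} allowed noise, and Zouzias and Freris~\cite{ZF} allowed noise together with rank deficiency. The block update goes back to Elfving~\cite{Elfving}. For consistent systems of any rank, Gower and Richt\'arik~\cite{GR} treated very general block distributions, using the fact that the iterates remain in a translate of the row space.

The closest earlier argument, and the simplest one we know, is that of Needell and Tropp~\cite[Section 2]{NT} as extended in \cite[Section 2]{HJY}. We keep its outer frame, which is to average a one-step estimate and iterate, and we replace its analysis of the step. That analysis starts from an explicit recursion for the error vector, as do the more recent studies of inconsistent systems in~\cite{GHL,GW}. Inexact steps within the row space of a block, which appear in our Section~\ref{sec:inconsistent}, were studied for consistent systems in~\cite{LRinexact} under the name of structured inexactness.

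\section{Convergence of Block Randomized Kaczmarz}\label{sec:proof}

Write $\gamma=r\sigma_{\min+}^2(\ve{A})/(\beta d)$, and let $H$ be the last term of~\eqref{eq:main}, the \emph{convergence horizon}. Thus $\gamma H=\frac{R}{\alpha d}\norm{\ve{e}}^2$. We have $0<\gamma\le1$, since $r\sigma_{\min+}^2(\ve{A})\le\sum_{\tau\in T}\norm{\ve{A}_\tau\ve{v}}^2\le\beta d$ for any unit vector $\ve{v}\in\Row(\ve{A})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ve{u}_j=\ve{x}_j-\ve{x}^*$. From $\ve{x}^*=\ve{x}_0+\ve{A}^\dagger\ve{A}(\ve{x}_{\ve{e}}-\ve{x}_0)$ we get $\ve{A}\ve{x}^*=\ve{b}+\ve{e}$ and $\ve{u}_0\in\Row(\ve{A})$. A step with block $\tau$ satisfies
\begin{equation}\label{eq:facts}
\ve{u}_{j+1}-\ve{u}_j\in\Row(\ve{A}_\tau)
\qquad\text{and}\qquad
\norm{\ve{A}_\tau\ve{u}_{j+1}}\le\norm{\ve{e}_\tau}.
\end{equation}
The first property is visible in~\eqref{eq:update}, and it keeps every $\ve{u}_j$ in $\Row(\ve{A})$. The second holds because $\ve{A}_\tau\ve{x}_{j+1}=\ve{A}_\tau\ve{A}_\tau^\dagger\ve{b}_\tau$ is the orthogonal projection of $\ve{b}_\tau$ onto $\Img(\ve{A}_\tau)$, and so is no farther from $\ve{A}_\tau\ve{x}^*$ than $\ve{b}_\tau$ is.

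Take an orthonormal eigenbasis of $\ve{A}_\tau^\top\ve{A}_\tau$, with eigenvalues $\lambda_i$, and let $y_i$ and $z_i$ be the coordinates of $\ve{u}_j$ and $\ve{u}_{j+1}$. For every $i$,
\begin{equation}\label{eq:sign}
(1-\lambda_i/\alpha)\,z_i^2\le(1-\lambda_i/\beta)\,y_i^2 .
\end{equation}
Indeed, if $\lambda_i=0$ then $z_i=y_i$, because the step is orthogonal to $\Ker(\ve{A}_\tau)$. Otherwise $\alpha\le\lambda_i\le\beta$, so the left side is at most $0$ and the right side is at least $0$. Summing over $i$ gives
\begin{equation}\label{eq:key}
\norm{\ve{u}_{j+1}}^2-\frac1\alpha\norm{\ve{A}_\tau\ve{u}_{j+1}}^2\le\norm{\ve{u}_j}^2-\frac1\beta\norm{\ve{A}_\tau\ve{u}_j}^2 .
\end{equation}

Insert the bound from~\eqref{eq:facts} and average over the $d$ blocks, with $\ve{u}_j$ fixed. Each row is counted between $r$ and $R$ times, and $\ve{u}_j\in\Row(\ve{A})$, so
\[
\E\bigl[\norm{\ve{u}_{j+1}}^2\bigm|\ve{u}_j\bigr]-\gamma H
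\le\norm{\ve{u}_j}^2-\frac{r}{\beta d}\norm{\ve{A}\ve{u}_j}^2
\le(1-\gamma)\norm{\ve{u}_j}^2 .
\]
Hence $\E\norm{\ve{u}_{j+1}}^2-H\le(1-\gamma)\bigl(\E\norm{\ve{u}_j}^2-H\bigr)$, and therefore
\begin{equation}\label{eq:final}
\E\norm{\ve{u}_j}^2\le(1-\gamma)^j\bigl(\norm{\ve{u}_0}^2-H\bigr)+H .
\end{equation}
Since $H\ge0$, this implies~\eqref{eq:main}.
\end{proof}

\begin{remark}
We spell out what has been removed. To analyze one step, the proofs in~\cite{NT,HJY}
\begin{enumerate}
\item[(a)] derive the recursion $\ve{u}_{j+1}=(\ve{I}-\ve{A}_\tau^\dagger\ve{A}_\tau)\ve{u}_j-\ve{A}_\tau^\dagger\ve{e}_\tau$;
\item[(b)] note that its two terms are orthogonal, and apply the Pythagorean theorem;
\item[(c)] apply that theorem again to the projector $\ve{A}_\tau^\dagger\ve{A}_\tau$;
\item[(d)] bound $\|\ve{A}_\tau^\dagger\ve{e}_\tau\|$ above by means of the largest singular value of $\ve{A}_\tau^\dagger$;
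\item[(e)] bound $\|\ve{A}_\tau^\dagger\ve{A}_\tau\ve{u}_j\|$ below by means of the least nonzero one, which requires restricting $\ve{A}_\tau^\dagger$ to $\Img(\ve{A}_\tau)$ when the block has dependent rows.
\end{enumerate}
Here these five steps are replaced by the distance bound in~\eqref{eq:facts} and the sign comparison~\eqref{eq:sign}. The coordinates that the step changes are never computed. No new tool is needed, since the spectral theorem already underlies (d) and (e), and the first property in~\eqref{eq:facts} is already used in~\cite{HJY} to handle rank deficiency.
\end{remark}

Specializing to incidence matrices gives the gossip bound.

\begin{proof}[Proof of Corollary~\ref{cor:gossip}]
The kernel of $\ve{Q}_\tau$ consists of the vectors that are constant on each component of $(\mathcal{V},\tau)$. Componentwise averaging is the orthogonal projection onto this kernel, so it equals $\ve{I}-\ve{Q}_\tau^\dagger\ve{Q}_\tau$. Block gossip is thus~\eqref{eq:update} with $\ve{A}=\ve{Q}$, $\ve{b}=\ve{0}$, and $\ve{x}_0=\ve{c}$. As $\mathcal{G}$ is connected, the same observation with $\tau=\mathcal{E}$ gives $(\ve{I}-\ve{Q}^\dagger\ve{Q})\ve{c}=\ve{c}^*$. Now apply Theorem~\ref{thm:main} with $\ve{x}_{\ve{e}}=\ve{0}$. The four values of $\beta$ are verified in the next section.
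\end{proof}

\section{Block Gossip Sampling}\label{sec:sampling}

The following eigenvalue computations are standard.

\subsection{Independent edge set blocks}

The rows of $\ve{Q}_\tau$ have disjoint supports and squared norm $2$, so $\beta=2$ is admissible.

\subsection{Path blocks}

Changing the signs of rows does not affect singular values, so orient a path with $\ell\le M$ edges from one end to the other. Then $\ve{Q}_\tau\ve{Q}_\tau^\top$ is the $\ell\times\ell$ tridiagonal matrix with diagonals $-1,2,-1$. For $1\le s\le\ell$, it has the eigenvector $\bigl(\sin\frac{is\pi}{\ell+1}\bigr)_{i=1}^{\ell}$, with eigenvalue $2-2\cos\frac{s\pi}{\ell+1}\le2-2\cos\frac{M\pi}{M+1}$.

\subsection{Clique and arbitrary connected subgraph blocks}

If $S$ is the set of nodes touched by $\tau$, then
\begin{equation}\label{eq:clique}
\norm{\ve{Q}_\tau\ve{v}}^2\le\sum_{\{i,l\}\subseteq S}(v_i-v_l)^2
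=|S|\sum_{i\in S}v_i^2-\Bigl(\sum_{i\in S}v_i\Bigr)^2\le|S|\norm{\ve{v}}^2 .
\end{equation}
This gives case (3) of Corollary~\ref{cor:gossip}. It also gives case (4), since a connected block has $|S|\le M+1$. For a clique the first inequality in~\eqref{eq:clique} is an equality, so every nonzero eigenvalue of $\ve{Q}_\tau^\top\ve{Q}_\tau$ equals $|S|$.

\begin{remark}\label{rem:correction}
In the October 2021 version of~\cite{HJY}, cases (3) and (4) are stated with a constant below $4$ in place of $N$, and with $M$ in place of $M+1$. Neither holds in general. Let $\mathcal{G}$ be the complete graph on $n$ nodes, and let $T$ consist of all its cliques on $N\ge2$ nodes. Then $\alpha=\beta=N$, $d=\binom nN$, $r=R=\binom{n-2}{N-2}$, and all nonzero eigenvalues of $\ve{Q}^\top\ve{Q}$ equal $n$. Every estimate in the proof of Theorem~\ref{thm:main} is now an equality, so
\[
\E\norm{\ve{c}_1-\ve{c}^*}^2=\left(1-\frac{r\alpha(\mathcal{G})}{Nd}\right)\norm{\ve{c}-\ve{c}^*}^2 .
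\]
For $\ve{c}\ne\ve{c}^*$, taking $N=5$ contradicts the stated clique rate. Taking $N=2$, so that $M=1$, contradicts the stated rate for connected subgraphs. There are two causes: replacing blocks by spanning trees, as is done there, can lower $r$, and a star with $M$ edges has largest Laplacian eigenvalue $M+1$. Theorem~\ref{thm:main} is unaffected.
\end{remark}

\section{Inconsistent Consensus Models}\label{sec:inconsistent}

The update rule entered the proof only through~\eqref{eq:facts}. We record the resulting general statement and then apply it to faulty communication.

\begin{proposition}\label{prop:general}
Let $T$ be a $(d,\alpha,\beta,r,R)$ row covering of $\ve{A}\neq\ve{0}$, and fix $\ve{x}_0,\ve{x}^*$ with $\ve{x}_0-\ve{x}^*\in\Row(\ve{A})$. Suppose that at each step a block $\tau$ is drawn uniformly from $T$, independently of $\ve{x}_j$, and that the next iterate is any random vector satisfying
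\[
\ve{x}_{j+1}-\ve{x}_j\in\Row(\ve{A}_\tau)
\qquad\text{and}\qquad
\E\norm{\ve{A}_\tau(\ve{x}_{j+1}-\ve{x}^*)}^2\le\eta .
\]
Then, with $\gamma$ as in Section~\ref{sec:proof},
\[
\E\norm{\ve{x}_j-\ve{x}^*}^2\le(1-\gamma)^j\norm{\ve{x}_0-\ve{x}^*}^2+\frac{\eta}{\alpha\gamma}.
\]
\end{proposition}

\begin{proof}
Let $\ve{u}_j=\ve{x}_j-\ve{x}^*$. The first condition gives both $\ve{u}_j\in\Row(\ve{A})$ and~\eqref{eq:key}. Averaging as before yields $\E\norm{\ve{u}_{j+1}}^2\le(1-\gamma)\E\norm{\ve{u}_j}^2+\eta/\alpha$. Hence~\eqref{eq:final} holds with $H=\eta/(\alpha\gamma)$.
\end{proof}

\subsection{Constant or randomly varying edge communication error}

Let $\ve{b}\in\Img(\ve{A})$ and $\ve{x}^*=(\ve{I}-\ve{A}^\dagger\ve{A})\ve{x}_0+\ve{A}^\dagger\ve{b}$. Suppose that the step from $\ve{x}_j$ uses the right-hand side $\ve{b}+\ve{e}_j$, where $\E\norm{\ve{e}_j}^2\le\delta$ and the block is drawn independently of $(\ve{x}_j,\ve{e}_j)$. As in~\eqref{eq:facts}, we have $\norm{\ve{A}_\tau(\ve{x}_{j+1}-\ve{x}^*)}\le\norm{(\ve{e}_j)_\tau}$. Proposition~\ref{prop:general} applies with $\eta=R\delta/d$ and gives the horizon
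\[
\frac{\beta R\,\delta}{\alpha r\sigma_{\min+}^2(\ve{A})}.
\]
For centered noise with covariance $\boldsymbol{\Sigma}$, taking $\delta=\operatorname{tr}\boldsymbol{\Sigma}$ recovers \cite[Proposition 4.2]{HJY}. Taking $\ve{A}=\ve{Q}$ and $\ve{b}=\ve{0}$ recovers the gossip bounds given there for both constant and random edge errors.

\subsection{Rounding error}

Suppose that node values must remain integers, as in the quantized consensus problem of Kashyap, Ba\c{s}ar, and Srikant~\cite{KBS}. Let each activated component redistribute its total so that its values differ by at most one. The change sums to zero on each component, so it lies in $\Ker(\ve{Q}_\tau)^\perp$. Also $\norm{\ve{Q}_\tau(\ve{c}_{k+1}-\ve{c}^*)}^2\le|\tau|\le M$. However the remainders are assigned, Proposition~\ref{prop:general} gives
\[
\E\norm{\ve{c}_k-\ve{c}^*}^2\le\left(1-\frac{r\alpha(\mathcal{G})}{\beta d}\right)^k\norm{\ve{c}-\ve{c}^*}^2+\frac{\beta dM}{\alpha r\,\alpha(\mathcal{G})}.
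\]

\section{Conclusions}

The theorem of Haddock, Jarman, and Yap needs only two properties of a block Kaczmarz step: it moves within the row space of the block, and it leaves an error on that block no larger than the noise. Given these, the covering constants $\alpha$ and $\beta$ do their work by fixing the signs in~\eqref{eq:sign}. Any other local update with the same two properties inherits the same guarantee.

\begin{thebibliography}{99}

\bibitem{path}
F.~B\'en\'ezit, A.~G. Dimakis, P.~Thiran, and M.~Vetterli.
\newblock Order-optimal consensus through randomized path averaging.
\newblock {\em IEEE Trans. Inform. Theory}, 56(10):5150--5167, 2010.

\bibitem{Boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
\newblock Randomized gossip algorithms.
\newblock {\em IEEE Trans. Inform. Theory}, 52(6):2508--2530, 2006.

\bibitem{Elfving}
T.~Elfving.
\newblock Block-iterative methods for consistent and inconsistent linear equations.
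\newblock {\em Numer. Math.}, 35(1):1--12, 1980.

\bibitem{GW}
Y.~Gan and G.~Wu.
\newblock On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems.
\newblock arXiv:2608.22259, 2026.

\bibitem{GHL}
G.~Goldshlager, J.~Hu, and L.~Lin.
\newblock Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing.
\newblock arXiv:2502.00882, 2025.

\bibitem{GR}
R.~M. Gower and P.~Richt\'arik.
\newblock Stochastic dual ascent for solving linear systems.
\newblock arXiv:1512.06890, 2015.

\bibitem{HJY}
J.~Haddock, B.~Jarman, and C.~Yap.
\newblock Paving the way for consensus: Convergence of block gossip algorithms.
\newblock arXiv:2110.14609, 2021. All references are to the version of October 2021.

\bibitem{KBS}
A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant.
\newblock Quantized consensus.
\newblock {\em Automatica}, 43(7):1192--1203, 2007.

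\bibitem{clique}
Y.~Liu, B.~Li, B.~D.~O. Anderson, and G.~Shi.
\newblock Clique gossiping.
\newblock {\em IEEE/ACM Trans. Netw.}, 27(6):2418--2431, 2019.

\bibitem{LRinexact}
N.~Loizou and P.~Richt\'arik.
\newblock Convergence analysis of inexact randomized iterative methods.
\newblock arXiv:1903.07971, 2019.

\bibitem{LRgossip}
N.~Loizou and P.~Richt\'arik.
\newblock Revisiting randomized gossip algorithms: General framework, convergence rates and novel block and accelerated protocols.
\newblock arXiv:1905.08645, 2019.

\bibitem{Needell}
D.~Needell.
\newblock Randomized Kaczmarz solver for noisy linear systems.
\newblock {\em BIT}, 50(2):395--403, 2010.

\bibitem{NT}
D.~Needell and J.~A. Tropp.
\newblock Paved with good intentions: Analysis of a randomized block Kaczmarz method.
\newblock {\em Linear Algebra Appl.}, 441:199--221, 2014.

\bibitem{SV}
T.~Strohmer and R.~Vershynin.
\newblock A randomized Kaczmarz algorithm with exponential convergence.
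\newblock {\em J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{ZF}
A.~Zouzias and N.~M. Freris.
\newblock Randomized extended Kaczmarz for solving least squares.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 34(2):773--793, 2013.

\end{thebibliography}

\end{document}
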